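# Error-Free Blind Centrality Ranking under Worst-Case Bounded Noise: A Sharp $n^{3/2}\log n$ Law for Dense Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many pairs of nodes of a hidden graph can be ordered by eigenvector centrality without a single mistake, given $m$ outputs of a graph filter. As in the model of Roddenberry and Segarra, the input is only known to be white, and the outputs have norm at most $r$. We consider $n$-node graphs converging to a Lipschitz graphon with a spectral gap and a positive centrality profile without flat parts. The filter is a fixed polynomial in $\mathbf A/n$, invertible in the limit, where $\mathbf A$ is the adjacency matrix. For $r^2$ of order $n$ and worst-case noise, their thresholding algorithm orders a vanishing fraction of the pairs whenever $n\log n\ll m\ll n^2$, even with the best error-free threshold. We give an algorithm that works with order $n^{3/2}\log n$ signals, and compute the limiting fraction of pairs that it orders. Our main result is that no algorithm can guarantee a larger fraction. This converse requires a condition on the graphon, which holds for their circular model and for rank-one graphons.

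## I. Introduction

Centrality rankings are used to decide which members of a network to monitor, protect, or persuade. The edges needed to compute them are often unavailable, while measurements on the nodes are plentiful. Roddenberry and Segarra [1] showed that the eigenvector centrality ranking can be read from the sample covariance of such measurements, when these are modeled as filtered white noise.

They also proposed *ranking with confidence*. Two nodes are compared only if their estimated centralities differ by more than a threshold. The threshold is *viable* if every resulting comparison is correct, and the output is judged by its *completeness*, the fraction of pairs that it compares. They obtained viable thresholds proportional to $1/\sqrt m$ from $m$ signals, and observed the same decay in experiments.

To see why confidence may be costly, suppose that we record the opinions of a population on many topics. On rare topics, one individual and the population as a whole react strongly together. If none of these topics has come up yet, that individual looks less central than they are. This hardly affects an average measure of accuracy, but it spoils a ranking that must be free of errors. We therefore ask: *What is the largest completeness that any error-free blind ranking method can guarantee?*

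We answer this question exactly for a class of dense graph models that includes the circular model of [1].

### A. Related literature

Blind estimation of eigenvector centrality is studied in [1]–[3]. These works analyze particular estimators. To our knowledge, no limit on the completeness of arbitrary methods was previously known. Recent work on certifying or recovering the most central nodes [4], [5] observes a noisy adjacency matrix. Completeness as a measure for partial orders appears in [6], and simultaneous inference on ranks is developed in [7]. The convergence of centralities under graphon limits is treated in [8].

For entries of principal components, confidence intervals with matching lower bounds are known in Gaussian models [9], [10]. Other entrywise results [11], [12] rely on moment or structural conditions. The effect studied here is different: it comes from outcomes that are absent from the sample, and it dominates the usual variance term.

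That unseen outcomes obstruct confidence statements goes back to Bahadur and Savage [13]. The closest precedent for our argument is the work of Painsky [14], who gives nearly tight simultaneous intervals for the probabilities of unseen symbols, with no dependence on the alphabet size. In our problem the unseen outcomes cannot be chosen freely, because the covariance must remain exactly a prescribed polynomial of a zero-one matrix. Our algorithm uses an exponential inequality of Fan, Grama, and Liu [15], in the manner of empirical Bernstein bounds [16], [17].

### B. Contributions and outline

Under the dense model of Section III, we prove three results.

1. The algorithm of [1] can have vanishing completeness throughout the range $r^2\log n\ll m\ll nr^2$, although it estimates the order of almost every pair correctly (Section IV).
2. An algorithm with node-dependent thresholds attains an explicit completeness $\kappa(c)$ when $m$ is a suitably normalized multiple $c$ of $r^2\sqrt n\log n$. Its guarantee against errors holds on every graph and at every sample size (Section V).
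3. Under one further assumption on the graphon, no method can guarantee a completeness above $\kappa(c)$. This holds on unweighted graphs, and even if the filter and the graphon are known (Section VI).

For $r^2\asymp n$, the method of [1] can thus be improved by a factor of order $\sqrt n/\log n$, and no further. Section VII evaluates $\kappa$ for the circular model, and Section VIII discusses the scope of the results.

## II. Preliminaries

### A. General notation

We write $[n]=\{1,\dots,n\}$, $\mathbf e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a vector $\mathbf a$, we abbreviate $\mathbf a^{\otimes2}=\mathbf a\mathbf a^\top$. Eigenvalues $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ are in decreasing order. Limits are taken as $n\to\infty$, and $O_P,o_P$ denote orders in probability.

### B. Graphs and eigenvector centrality

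Graphs are undirected and unweighted, with no loops. The *eigenvector centrality* $\mathbf u$ is the nonnegative unit leading eigenvector of the adjacency matrix $\mathbf A$.

A *graphon* is a symmetric function $W:[0,1]^2\to[0,1]$, also viewed as an integral operator on $L^2[0,1]$. Let $\mathbf W_n$ have entries $W(i/n,j/n)$. We say that a sequence of graphs *converges to* $W$ if $\|\mathbf A-\mathbf W_n\|=o(n)$.

### C. Probabilistic tools

We use three standard facts.

First, let $\mathbf Z_\ell$ be independent, centered, symmetric $n\times n$ matrices with $\|\mathbf Z_\ell\|\le B$ and $\|\sum_\ell\mathbb E\mathbf Z_\ell^2\|\le v$. The matrix Bernstein inequality [18, Theorem 1.4] gives
$$\mathbb P\Big(\lambda_1\big(\textstyle\sum_\ell\mathbf Z_\ell\big)>\sqrt{2vL}+BL\Big)\le ne^{-L}.\tag{1}$$

Second, an $n\times2n$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt n)$ with probability tending to one. So does a symmetric $n\times n$ matrix with such entries on and above the diagonal [19, Section 4.4].

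Third, the total variation distance between $m$ independent draws from two discrete laws $p$ and $p'$ satisfies
$$\mathrm{TV}^2\le m\sum_a\big(\sqrt{p_a}-\sqrt{p'_a}\big)^2\le m\sum_a\min\Big\{\frac{(p_a-p'_a)^2}{p_a},\,|p_a-p'_a|\Big\}.\tag{2}$$
The same bound holds for two vectors of independent Poisson variables with means $mp_a$ and $mp_a'$. Both statements follow by multiplying Hellinger affinities.

## III. Problem Setting

### A. System model

Following [1], we observe
$$\mathbf y^{(\ell)}=\mathcal H(\mathbf A)\mathbf w^{(\ell)},\qquad \ell\in[m].\tag{3}$$
The graph is connected, and $\mathcal H$ is a nonconstant polynomial with nonnegative coefficients. The excitations $\mathbf w^{(\ell)}$ are i.i.d. with mean zero and covariance $\mathbf I$, and $\|\mathbf y^{(\ell)}\|\le r$ almost surely for a known $r$. We call such a graph, filter, and excitation law an *instance*. In every instance, $\mathbf u$ is a leading eigenvector of the covariance $\mathbf C_y=\mathcal H(\mathbf A)^2$.

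Our asymptotic results concern the following dense model.

**Assumption 1.** The graphon $W$ is Lipschitz. Its largest eigenvalue $\mu$ is simple and exceeds all others in modulus. The corresponding unit-norm eigenfunction $\phi$ is strictly positive, and its level sets have measure zero.

**Assumption 2.** The filter is $\mathcal H(\mathbf A)=h(\mathbf A/n)$, where $h$ is a fixed nonconstant polynomial with nonnegative coefficients and no zero on the spectrum of $W$. With $f=h^2$, we have $r^2\ge nf(0)+f(1)$.

The spectrum contains zero, so $h(0)>0$. Examples are $h(x)=(1+x)^T$ for any fixed $T\ge1$. Every graph satisfies $nf(0)\le\operatorname{tr}f(\mathbf A/n)\le nf(0)+f(1)$, and every instance has $r^2\ge\operatorname{tr}\mathbf C_y$. The condition on $r$ is therefore necessary up to an additive constant.

The function $\phi$ is Lipschitz. We write $\phi_i=\phi(i/n)$ and $\boldsymbol\phi=(\phi_i)_{i\in[n]}$. By Section II-C and Hoeffding's inequality, a graph with independent edges of probabilities $W(i/n,j/n)$ satisfies, with probability tending to one,
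$$\|\mathbf A-\mathbf W_n\|=O(\sqrt n),\qquad\max_i\big|\langle\mathbf A\mathbf e_i,\boldsymbol\phi\rangle/n-\mu\phi_i\big|=o(1).\tag{4}$$

The next lemma is proved in Appendix A.

**Lemma 1 (Dense graphs).** *Under Assumptions 1 and 2, let a sequence of graphs, connected or not, converge to $W$. Then:*

*(a) the leading eigenvalue of $\mathbf A$ is simple for large $n$, and $\|\mathbf u-\boldsymbol\phi/\sqrt n\|\to0$;*

*(b) $\lambda_1(\mathbf C_y)\to f(\mu)$, while $\lambda_1(\mathbf C_y)-\lambda_2(\mathbf C_y)$ and $\lambda_n(\mathbf C_y)$ stay bounded away from zero for large $n$;*

*(c) all entries of $\mathbf C_y-f(0)\mathbf I$ are $O(1/n)$;*

*(d) $\sqrt n\,u_i=\langle\mathbf A\mathbf e_i,\boldsymbol\phi\rangle/(\mu n)+o(1)$, uniformly in $i$.*

### B. Error-free ranking

A *ranking rule* maps the signals, possibly at random, to a strict partial order $\prec$ on $[n]$. We read $i\prec j$ as the claim $u_i<u_j$. The order is *sound* if all its claims are true. Its *completeness* is the number of claims divided by $\binom n2$.

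**Problem 1.** *Find the largest completeness that a ranking rule can guarantee while remaining sound with probability at least $1-\eta$.*

Put $g=f(\mu)-f(0)$. The critical regime turns out to be
$$\frac{g\,m}{r^2\sqrt n\,\log n}\longrightarrow c\in(0,\infty),\tag{5}$$
and the answer will be
$$\kappa(c)=\mathbb P\Big(|\phi(X)-\phi(X')|>\frac1{2c}\Big),\tag{6}$$
where $X,X'$ are independent and uniform on $[0,1]$. By Assumption 1, $|\phi(X)-\phi(X')|$ has a continuous distribution function. Hence $\kappa$ is continuous and tends to one as $c\to\infty$. It vanishes exactly for
$$c\le c^*:=\frac1{2(\max\phi-\min\phi)}.$$

## IV. Warm-up: A Common Threshold

In this section and the next, we work with the rescaled signals $\mathbf x^{(\ell)}=\mathbf y^{(\ell)}/r$. Let $\mathbf C$ be their covariance, $\lambda=\lambda_1(\mathbf C)$, and
$$\widehat{\mathbf C}=\frac1m\sum_\ell(\mathbf x^{(\ell)})^{\otimes2},\qquad\mathbf E=\widehat{\mathbf C}-\mathbf C,\qquad N=m/r^2.$$
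Let $\hat\lambda_1\ge\hat\lambda_2$ be the two largest eigenvalues of $\widehat{\mathbf C}$. We orient its unit leading eigenvector $\hat{\mathbf u}$ so that the positive part has at least the norm of the negative part.

The entry $(\mathbf E\mathbf u)_i$ is the centered average of the variables $X_{i\ell}=x_i^{(\ell)}\langle\mathbf x^{(\ell)},\mathbf u\rangle$. Since $\|\mathbf x^{(\ell)}\|\le1$,
$$\sum_i\mathbb EX_{i\ell}^2\le\lambda,\qquad\text{and so}\qquad\mathbb E\|\mathbf E\mathbf u\|^2\le\lambda/m.\tag{7}$$
For the same reason, (1) applies to $\pm\mathbf E$ with $B=1/m$ and $v=\lambda/m$.

**Lemma 2 (Perturbation).** *For every node $i$,*
$$(\hat\lambda_1-\widehat C_{ii})(\hat u_i-u_i)=(\mathbf E\mathbf u)_i+\sum_{j\ne i}\widehat C_{ij}(\hat u_j-u_j)-(\hat\lambda_1-\lambda)u_i.\tag{8}$$
*If $\lambda-\hat\lambda_2>4\|\mathbf E\mathbf u\|$, then $\|\hat{\mathbf u}-\mathbf u\|\le\sqrt2\,\|\mathbf E\mathbf u\|/(\lambda-\hat\lambda_2)$ and $|\hat\lambda_1-\lambda|\le2\|\mathbf E\mathbf u\|$.*

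*Proof:* Subtracting $\lambda\mathbf u=\widehat{\mathbf C}\mathbf u-\mathbf E\mathbf u$ from $\hat\lambda_1\hat{\mathbf u}=\widehat{\mathbf C}\hat{\mathbf u}$ gives (8).

Project $(\widehat{\mathbf C}-\lambda\mathbf I)\mathbf u=\mathbf E\mathbf u$ onto $\hat{\mathbf u}^\perp$. The sine of the angle between $\mathbf u$ and $\hat{\mathbf u}$ is then at most $\|\mathbf E\mathbf u\|/(\lambda-\hat\lambda_2)<1/4$. One of $\pm\hat{\mathbf u}$ therefore satisfies the stated distance bound. Its negative part has norm below $1/\sqrt2$, so it has the orientation that we chose. Finally, $(\hat\lambda_1-\lambda)\langle\hat{\mathbf u},\mathbf u\rangle=\langle\hat{\mathbf u},\mathbf E\mathbf u\rangle$ and $\langle\hat{\mathbf u},\mathbf u\rangle\ge1/2$. ∎

In the setting of Lemma 1 we have $m\lambda\asymp N$. If $N/\log n\to\infty$, then (1), (7), and Lemma 2 yield
$$\|\mathbf E\|=o_P(\lambda),\qquad\|\hat{\mathbf u}-\mathbf u\|=O_P(N^{-1/2}),\qquad|\hat\lambda_1-\lambda|=O_P(\lambda N^{-1/2}).\tag{9}$$
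Thus $\hat{\mathbf u}$ orders all but $o_P(n^2)$ pairs correctly. With probability tending to one, our orientation also agrees with the rule $\langle\hat{\mathbf u},\mathbf 1\rangle>0$ used in [1].

All our hard instances come from the following observation.

**Lemma 3 (Realizing a covariance).** *Suppose that $\mathcal H(\mathbf A)^2=\sum_{\mathbf a}\omega(\mathbf a)\,\mathbf a^{\otimes2}$ is invertible and has trace at most $r^2$. Here $\mathbf a$ runs over a finite list of vectors, called atoms, with weights $\omega(\mathbf a)\ge0$. Choose atom $\mathbf a$ with probability $\omega(\mathbf a)\|\mathbf a\|^2/r^2$ and output $\mathbf y=\pm r\mathbf a/\|\mathbf a\|$ with a fair sign. With the remaining probability, output $\mathbf y=\mathbf 0$. Then $\mathbf y$ follows (3) with a white excitation, and $\|\mathbf y\|\le r$.*

*Proof:* The probabilities of the atoms sum to $\operatorname{tr}\mathcal H(\mathbf A)^2/r^2\le1$. The vector $\mathbf y$ is centered with covariance $\mathcal H(\mathbf A)^2$, so $\mathbf w=\mathcal H(\mathbf A)^{-1}\mathbf y$ is white. ∎

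Given scores $\hat s_1,\dots,\hat s_n$, a *common threshold* $\tau>0$ makes the claim $i\prec j$ when $\hat s_j-\hat s_i>\tau$. It is *viable* if this order is sound. Algorithm 2 of [1] uses the scores $\hat u_i$. Below, the threshold may be chosen with knowledge of the true ranking.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $N/\log n\to\infty$.*

*(a) If $N/n\to\infty$, then for all instances with graphs converging to $W$, the scores $\hat u_i$ admit a viable threshold with completeness $1-o_P(1)$.*

*(b) If $N/n\to0$, then for every sequence of connected graphs converging to $W$ there are excitations under which every viable threshold for the scores $\hat u_i$ has completeness $o_P(1)$.*

*(c) If $N/n\to0$, then for any scores computed from the signals there are instances with graphs converging to $W$ on which, with probability at least $1/2-o(1)$, every viable threshold has completeness at most $1/2+o(1)$.*

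*Proof:* (a) The threshold $2\|\hat{\mathbf u}-\mathbf u\|+1/n$ is viable, and is $o_P(n^{-1/2})$ by (9). Now use Lemma 1(a) and Assumption 1.

(b) Let $i$ be a node of median centrality. By Lemma 1(b), $\mathbf C_y-\omega(\mathbf e_i+\mathbf u)^{\otimes2}$ is positive semidefinite for a small constant $\omega>0$. Apply Lemma 3 to its eigendecomposition together with the atom $\mathbf e_i+\mathbf u$ of weight $\omega$.

Then $X_{i\ell}\ge1/2$ with probability at least $2\omega/r^2$, while $(\mathbb EX_{i\ell})^2=\lambda^2u_i^2=o(r^{-2})$. So $m(\mathbf E\mathbf u)_i$ is a sum of bounded i.i.d. variables with total variance $\Omega(N)$. By the Berry–Esseen theorem, it lies in any given interval of length $o(\sqrt N)$ with vanishing probability.

By Lemma 1 and (9), the last two terms of (8) are $o_P(\lambda N^{-1/2})=o_P(\sqrt N/m)$. Since $N=o(n)$, it follows that $\sqrt n\,|\hat u_i-u_i|\to\infty$ in probability.

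On the other hand, $\sqrt n\max_ju_j\le K$ for a constant $K$, and all but $o_P(n)$ nodes satisfy $\sqrt n\,|\hat u_j|\le K+1$. With probability tending to one, these nodes include one with $u_j\ge u_i$ and one with $u_j\le u_i$. Every viable threshold is then at least $|\hat u_i|-(K+1)/\sqrt n$, and so compares no two of these nodes.

(c) Take a graph satisfying (4). Form $\mathbf A^+$ by joining node 1 to all other nodes, and $\mathbf A^-$ by joining it only to node 2. In $\mathbf A^+$, node 1 has maximal centrality, since $(\lambda_1(\mathbf A^+)+1)u_j\le\sum_lu_l$ with equality for $j=1$. In $\mathbf A^-$, it has minimal centrality by Lemma 1(d). Both graphs are connected, because each has a simple leading eigenvalue with a strictly positive eigenvector.

The covariances $\mathbf F^\pm=f(\mathbf A^\pm/n)$ differ by $O(1/n)$ in the first row and column. Elsewhere they differ by $O(n^{-2})$, since only walks through node 1 contribute.

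Let $(\omega_j,\mathbf o_j)$ be orthonormal eigenpairs of $(\mathbf F^-)^{-1/2}\mathbf F^+(\mathbf F^-)^{-1/2}$, so that $\sum_j(\omega_j-1)^2=O(1/n)$. The atoms $(\mathbf F^-)^{1/2}\mathbf o_j$ realize $\mathbf F^-$ with weights $1$, and $\mathbf F^+$ with weights $\omega_j$. (The same decomposition underlies Matsumoto's reverse test [20].) The traces differ by $O(1/n)$, so (2) gives $\mathrm{TV}^2=O(N/n)\to0$.

Viability requires $\tau\ge\max_j\hat s_j-\hat s_1$ under $\mathbf A^+$, and $\tau\ge\hat s_1-\min_j\hat s_j$ under $\mathbf A^-$. On one of the two instances, with probability at least $1/2-o(1)$, it therefore requires $\tau$ to be at least half the range of the scores. Every compared pair then straddles the midpoint of that range, and there are at most $n^2/4$ such pairs. ∎

A single uncertain node thus limits a common threshold, whatever scores are used. This suggests giving each node its own threshold.

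## V. Ranking with Node-Dependent Confidence

Algorithm 1 bounds each term of (8) by an observable quantity. It uses the function $\psi(\theta)=-\log(1-\theta)-\theta$, and needs no knowledge of the filter, the eigengap, or the graphon.

---

**Algorithm 1: Blind ranking with node-dependent thresholds**

**Input:** the signals, the bound $r$, and parameters $\eta,\theta\in(0,1)$.

1. Compute $\widehat{\mathbf C}$, $\hat\lambda_1$, $\hat\lambda_2$, and $\hat{\mathbf u}$ as in Section IV.
2. Set $\rho=\sqrt{3/(m\eta)}$, $\bar\lambda=(\hat\lambda_1^{1/2}+\rho)^2$, $\bar e=\rho\bar\lambda^{1/2}$, and $L=\log(3n/\eta)$.
3. Set $\hat\delta=\hat\lambda_1-\hat\lambda_2-\sqrt{2\bar\lambda L/m}-L/m$. If $\hat\delta\le4\bar e$, return the empty order.
4. Set $d=\sqrt2\,\bar e/\hat\delta$ and $\bar t=\log(3+500m\bar\lambda/\eta)$.
5. For each node $i$, set
$$\bar u_i=|\hat u_i|+d,\qquad R_i=\Big(\sum_{j\ne i}\widehat C_{ij}^2\Big)^{1/2},\qquad V_i=\sum_\ell(x_i^{(\ell)})^2\big(\langle\mathbf x^{(\ell)},\hat{\mathbf u}\rangle^2+d^2\big),$$
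and, with the convention $1/0=\infty$,
$$\tau_i=\min\bigg\{d,\ \frac1{\hat\lambda_1-\widehat C_{ii}}\bigg[\frac{(1+\bar u_i)\bar t+8\psi(\theta)V_i}{2\theta m}+dR_i+2\bar e\,\bar u_i\bigg]\bigg\}.\tag{10}$$

**Output:** the order in which $i\prec j$ if and only if $\hat u_i+\tau_i<\hat u_j-\tau_j$.

---

### A. Non-asymptotic soundness

**Theorem 1.** *For every instance and every $m$, the output of Algorithm 1 is sound with probability at least $1-\eta$.*

*Proof:* An ordinary union bound over the nodes would put $\log n$ in place of $\bar t$, and lose a factor of two in Theorem 2. We instead use a tail bound whose failure probability is proportional to the variance. It is proved in Appendix B.

**Lemma 4 (Variance-weighted tail bound).** *Let $\xi_1,\dots,\xi_m\in[-1,1]$ be i.i.d. For $t\ge1$ and $\theta\in(0,1)$,*
$$\mathbb P\Big(\theta\,\Big|\sum_\ell(\xi_\ell-\mathbb E\xi_\ell)\Big|\ge t+\psi(\theta)\sum_\ell\xi_\ell^2\Big)\le2e^{3-t}\,m\operatorname{Var}(\xi_1).$$

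The matrix $(\mathbf e_i\mathbf u^\top+\mathbf u\mathbf e_i^\top)/2$ has norm $(1+u_i)/2$, which therefore bounds $|X_{i\ell}|$. Apply Lemma 4 to $\xi_\ell=2X_{i\ell}/(1+u_i)$ with $t=\log(3+500m\lambda/\eta)$. By (7), the failure probabilities sum over $i$ to at most $8e^{3-t}m\lambda<\eta/3$. Outside this event,
$$|(\mathbf E\mathbf u)_i|\le\frac{(1+u_i)t+4\psi(\theta)\sum_\ell X_{i\ell}^2}{2\theta m}\qquad\text{for all }i.\tag{11}$$
By Markov's inequality and (1), each of the bounds
$$\|\mathbf E\mathbf u\|\le\rho\sqrt\lambda,\qquad\lambda_1(\mathbf E)\le\sqrt{2\lambda L/m}+L/m\tag{12}$$
fails with probability at most $\eta/3$.

Assume (11) and (12). Since the empty order is sound, also assume $\hat\delta>4\bar e$. We have
$$\lambda=\mathbf u^\top\widehat{\mathbf C}\mathbf u-\mathbf u^\top\mathbf E\mathbf u\le\hat\lambda_1+\rho\sqrt\lambda,$$
so $\lambda\le\bar\lambda$. It follows that $\|\mathbf E\mathbf u\|\le\bar e$, that $t\le\bar t$, and that $\lambda-\hat\lambda_2\ge\hat\delta$.

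Lemma 2 now gives $\|\hat{\mathbf u}-\mathbf u\|\le d$ and $|\hat\lambda_1-\lambda|\le2\bar e$. In particular, $u_i\le\bar u_i$ and $\sum_\ell X_{i\ell}^2\le2V_i$. Substituting these bounds and (11) into (8), and applying Cauchy–Schwarz to the sum over $j$, gives $|\hat u_i-u_i|\le\tau_i$ for every $i$. All claims are therefore true. ∎

### B. Asymptotic completeness

**Theorem 2.** *Let Assumptions 1 and 2 and the scaling (5) hold. Fix $\eta\in(0,1)$ and take $\theta=1-1/\log n$. For every sequence of instances with graphs converging to $W$, the completeness of Algorithm 1 converges in probability to $\kappa(c)$.*

*Proof:* Here $m\lambda\asymp N\asymp\sqrt n\log n$. By Lemma 1 and (9), with probability tending to one,
$$\bar\lambda\asymp\hat\delta\asymp\lambda,\qquad\bar e\asymp\lambda N^{-1/2},\qquad d\asymp N^{-1/2},\qquad\bar t=\big(\tfrac12+o(1)\big)\log n.$$
In particular, the algorithm passes step 3. Moreover, $\hat\lambda_1-\widehat C_{ii}=(g+o_P(1))/r^2$ uniformly in $i$.

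We control the remaining quantities on average over the nodes. We have $\mathbb E\|\mathbf E\|_F^2\le\operatorname{tr}\mathbf C/m\le n\lambda/m$. Together with Lemma 1(c), this gives
$$\frac1n\sum_iR_i^2\le O(\lambda^2/n)+\frac2n\|\mathbf E\|_F^2=O_P(\lambda^2/N).$$
Directly from the definitions,
$$\frac1n\sum_iV_i\le m\hat\lambda_1\Big(\frac1n+d^2\Big)=O_P(1),\qquad\frac1n\sum_i\bar u_i\le n^{-1/2}+d=O_P(N^{-1/2}).$$

Since $\psi(\theta)\le\log\log n$, the bracket in (10), multiplied by $m$, equals $\bar t/(2\theta)$ plus a nonnegative term whose average over $i$ is $O_P(\log\log n)$. That term is at most $\sqrt{\log n}$ for all but $o_P(n)$ nodes. As $\sqrt n\,d\to\infty$, these nodes satisfy
$$\sqrt n\,\tau_i=(1+o_P(1))\,\frac{r^2\sqrt n\log n}{4gm}=\frac1{4c}+o_P(1).$$
Finally, $\frac1n\sum_i(\sqrt n\,\hat u_i-\phi_i)^2\to0$ in probability. The theorem follows because $|\phi(X)-\phi(X')|$ has a continuous distribution function. ∎

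The typical threshold is thus $r^2\log n/(4gm)$. In this regime it is much smaller than the Euclidean error bound $r/\sqrt m$. It is also much larger than the typical entrywise error, which is $O_P(r/\sqrt{nm})$. We show next that it cannot be reduced.

## VI. A Matching Lower Bound

The construction changes the centrality of a node by redrawing its edges. This requires room for the new edge probabilities.

**Assumption 3.** For the constant $c$ in (5), there is $\nu\in(1/2,1]$ such that
$$0\le W(x,y)+\nu\mu\,[\phi(x')-\phi(x)]\,\phi(y)\le1\tag{13}$$
for all $x,x',y$ with $|\phi(x')-\phi(x)|\le1/(2c)$.

This holds for every $c$ if $W$ has rank one, since with $\nu=1$ the middle expression is $W(x',y)$. It holds for every $c$ in the circular model of [1], as shown in Section VII. For any continuous $W$ with values in $(0,1)$, it holds for all sufficiently large $c$.

**Theorem 3.** *Let Assumptions 1–3 and the scaling (5) hold, and let $\varepsilon>0$. For every sequence of ranking rules, which may depend on $W$, $h$, and $r$, there is a sequence of instances with $\|\mathbf A-\mathbf W_n\|=o(n^{3/4})$ on which*
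$$\mathbb P\big(\text{the output is sound and has completeness at least }\kappa(c)+\varepsilon\big)\longrightarrow0.$$

*Proof:* We shift the centralities of fewer than $\sqrt n$ nodes. The excitation is designed so that each shift can be detected essentially only through one rare signal. About $2\log n$ of these signals never occur, and the rule cannot tell which nodes they belong to.

**Step 1: The shifts.** Choose $\beta\in(0,1/(4c))$ and $\zeta>0$ such that
$$\mathbb P\big(|\phi(X)-\phi(X')|\notin[\zeta,2\beta-\zeta]\big)<\kappa(c)+\varepsilon/2.$$
Call a claim $i\prec j$ *close* if $|\phi_i-\phi_j|\in[\zeta,2\beta-\zeta]$. For large $n$, an order with completeness at least $\kappa(c)+\varepsilon$ makes at least $\varepsilon n^2/5$ close claims.

A *mark* is a pair $\alpha=(i,\sigma)$ with $i\in[n]$ and $\sigma\in\{+,-\}$. Its shift is
$$s_{(i,+)}=\min\{\beta,\nu(\max\phi-\phi_i)\},\qquad s_{(i,-)}=-\min\{\beta,\nu(\phi_i-\min\phi)\}.$$
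Every close claim $i\prec j$ satisfies
$$(\phi_i+s_{(i,+)})-(\phi_j+s_{(j,-)})\ge(2\nu-1)\zeta>0.\tag{14}$$
This is immediate if $\phi_i>\phi_j$. Otherwise, with $D=\phi_j-\phi_i$, the left side is at least $2\min\{\beta,\nu D\}-D\ge(2\nu-1)\zeta$.

Fix $\chi$ with $2c\beta<\chi<1/2$, and let $k=n^\chi$. A *pattern* is a set $S$ of at most $k$ marks on distinct nodes. All estimates below are uniform over marks and patterns.

**Step 2: The graphs.** Sample a graph $\mathbf A$ from $W$. For every mark $\alpha=(i,\sigma)$, independently sample $\mathbf b_\alpha\in\{0,1\}^n$ with independent entries and mean
$$\mathbb E\mathbf b_\alpha=\mathbf W_n\mathbf e_i+\mu s_\alpha\boldsymbol\phi.$$
These means lie in $[0,1]$ by Assumption 3. Indeed, by continuity, $s_\alpha=\nu[\phi(x')-\phi_i]$ for some $x'$, and $|s_\alpha|/\nu<1/(2c)$.

By Section II-C and Hoeffding's inequality, we can fix a realization satisfying (4) and
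$$\Big\|\sum_\alpha(\mathbf b_\alpha-\mathbb E\mathbf b_\alpha)^{\otimes2}\Big\|=O(n),\qquad\langle\mathbf b_\alpha,\boldsymbol\phi\rangle/n=\mu(\phi_i+s_\alpha)+o(1).\tag{15}$$

For a pattern $S$, define $\mathbf A_S$ as follows. The entry between a node with mark $\alpha\in S$ and an unmarked node $j$ is $(\mathbf b_\alpha)_j$. All other entries are those of $\mathbf A$. Then
$$\|\mathbf A_S-\mathbf W_n\|\le\sqrt{2kn}+O(\sqrt n)=o(n^{3/4}).$$
By Lemma 1(d), the centrality of $\mathbf A_S$ satisfies
$$\sqrt n\,u_i=\begin{cases}\phi_i+s_\alpha+o(1)&\text{if }i\text{ has mark }\alpha\in S,\\ \phi_i+o(1)&\text{if }i\text{ is unmarked}.\end{cases}\tag{16}$$
These values are at least $\min\phi-o(1)>0$, and the leading eigenvalue is simple. Hence $\mathbf A_S$ is connected.

**Step 3: The covariances.** Let $\mathbf F_S=f(\mathbf A_S/n)$ and $q(x)=(f(x)-f(0))/x$. For $\alpha=(i,\sigma)$, put
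$$\mathbf t_\alpha=\frac1n\,q(\mathbf A/n)(\mathbf b_\alpha-\mathbf A\mathbf e_i).$$
Define the remainder $\mathbf M_S$ by
$$\mathbf F_S=\mathbf F_\emptyset+\sum_{\alpha=(i,\sigma)\in S}\big(\mathbf e_i\mathbf t_\alpha^\top+\mathbf t_\alpha\mathbf e_i^\top\big)+\mathbf M_S.\tag{17}$$
Appendix C bounds it by counting walks.

**Lemma 5 (Remainder).** *If a pattern $S'$ is obtained from $S$ by adding one mark, then*
$$\|\mathbf M_{S'}-\mathbf M_S\|_F^2=O(k/n^2),\qquad|\operatorname{tr}\mathbf F_{S'}-\operatorname{tr}\mathbf F_S|=O(1/n).$$
*Moreover, every absolute row sum of $\mathbf M_S$ is $O(k^2/n)=o(1)$.*

We split $\mathbf t_\alpha$ into a direction shared by all marks and a fluctuation. Write $\mu\,q(\mathbf A/n)\boldsymbol\phi/\sqrt n=g_n\mathbf v$, where $g_n>0$ and $\|\mathbf v\|=1$. By (4), $g_n\to\mu q(\mu)=g$, and all entries of $\mathbf v$ are $O(n^{-1/2})$. Then $\sqrt n\,\mathbf t_\alpha=g_ns_\alpha\mathbf v+\mathbf z_\alpha$, where
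$$\mathbf z_\alpha=\frac1{\sqrt n}\,q(\mathbf A/n)\big[(\mathbf b_\alpha-\mathbb E\mathbf b_\alpha)-(\mathbf A-\mathbf W_n)\mathbf e_i\big].$$
By (4) and (15), $\|\sum_\alpha\mathbf z_\alpha^{\otimes2}\|=O(1)$. With $p_\alpha=g_n|s_\alpha|/\sqrt n$, we obtain the identity
$$\mathbf e_i\mathbf t_\alpha^\top+\mathbf t_\alpha\mathbf e_i^\top=p_\alpha\big[(\mathbf e_i+\sigma\mathbf v)^{\otimes2}-\mathbf e_i^{\otimes2}-\mathbf v^{\otimes2}\big]+\frac{(\mathbf e_i+\mathbf z_\alpha)^{\otimes2}-(\mathbf e_i-\mathbf z_\alpha)^{\otimes2}}{2\sqrt n}.\tag{18}$$

**Step 4: The excitations.** Let $\omega>0$ be a small constant, and write $M_{jl}$ for the entries of $\mathbf M_S$. We use the atoms below. Only their weights depend on $S$.

| Atom | Weight under $S$ |
|---|---|
| $\mathbf e_i+\sigma\mathbf v$, for each mark $\alpha=(i,\sigma)$ | $p_\alpha\mathbb 1\{\alpha\in S\}$ |
| $\mathbf v$ | $\omega-\sum_{\alpha\in S}p_\alpha$ |
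| $\mathbf e_i\pm\mathbf z_\alpha$, for each mark $\alpha=(i,\sigma)$ | $\omega\pm\mathbb 1\{\alpha\in S\}/(2\sqrt n)$ |
| $\mathbf e_j\pm\mathbf e_l$, for $j<l$ | $\omega/n+\max\{\pm M_{jl},0\}$ |
| $\mathbf e_j$, for $j\in[n]$ | $\omega+M_{jj}-\sum_{l\ne j}\lvert M_{jl}\rvert-\sum_{\sigma:(j,\sigma)\in S}p_{(j,\sigma)}$ |

For $S=\emptyset$, the weighted sum of the matrices $\mathbf a^{\otimes2}$ over these atoms is $\omega\mathbf K$, where
$$\mathbf K=\mathbf v^{\otimes2}+2\sum_\alpha\mathbf z_\alpha^{\otimes2}+(7-2/n)\,\mathbf I.$$
Since $\|\mathbf K\|=O(1)$, Lemma 1(b) lets us fix $\omega$ so that $\mathbf F_\emptyset-\omega\mathbf K$ is positive semidefinite for large $n$. We complete the list with an orthonormal eigenbasis of this matrix, weighted by its eigenvalues under every $S$.

For general $S$, the terms involving $M_{jl}$ and $M_{jj}$ in the last two rows contribute exactly $\mathbf M_S$. By (17) and (18), the full weighted sum is therefore exactly $\mathbf F_S$.

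The weights in the second, third, and fifth rows are $\omega+o(1)$, by Lemma 5 and $k=o(\sqrt n)$. All weights are thus nonnegative for large $n$. Lemma 3 now provides an instance with graph $\mathbf A_S$, the prescribed filter, and signal bound $r$.

We call the atoms in the first row *rare*. The other atoms and the outcome $\mathbf 0$ form the *background*.

**Step 5: What the signals reveal.** Give the rule a Poisson number of signals with mean $m'=m+m^{2/3}$, and tell it which atom produced each one. With probability $1-o(1)$ there are at least $m$ signals, and the original rule can be run on the first $m$. Given the number of occurrences of each outcome, the order and signs of the signals have a law that does not depend on $S$. It thus suffices to consider randomized rules that observe these counts, which are independent Poisson variables.

Let $\mathsf Q_S$ be the law of the background counts, and let $S'$ add one mark to $S$. We bound the sum in (2), using the fact that all atoms have norm $O(1)$. Apart from a common factor $1/r^2$, the contributions are as follows.

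- The second and third rows contribute $O(1/n)$, since three weights change, each by $O(n^{-1/2})$.
- The fourth row contributes $O(n\|\mathbf M_{S'}-\mathbf M_S\|_F^2)$, since its weights are at least $\omega/n$.
- The fifth row contributes $O(n\|\mathbf M_{S'}-\mathbf M_S\|_F^2+1/n)$, by Cauchy–Schwarz.
- The outcome $\mathbf 0$ contributes at most $|\operatorname{tr}\mathbf F_{S'}-\operatorname{tr}\mathbf F_S|$.

By Lemma 5 and (5),
$$\mathrm{TV}(\mathsf Q_S,\mathsf Q_{S'})^2=O\Big(\frac{m'k}{r^2n}\Big)=O(n^{\chi-1/2}\log n).\tag{19}$$

The rare atom of a mark $\alpha$ has count zero if $\alpha\notin S$. If $\alpha\in S$, its count has mean
$$\Lambda_\alpha=\frac{m'p_\alpha\|\mathbf e_i+\sigma\mathbf v\|^2}{r^2}\le(2c\beta+o(1))\log n.\tag{20}$$

**Step 6: A random pattern.** Independently for each node $i$, assign each of the two marks $\alpha=(i,\pm)$ with probability $e^{\Lambda_\alpha}(\log n)/n$, and no mark otherwise. By (20), these probabilities are $o(k/n)$. The resulting set $S$ is therefore a pattern with probability $1-o(1)$. For sets with more than $k$ marks, we put $\mathsf Q_S=\mathsf Q_\emptyset$.

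Draw the rare counts. Split $S$ into the marks $S_1$ with positive count and the marks $S_0$ with count zero. Each mark belongs to $S_0$ with probability exactly $(\log n)/n$, so $\mathbb E|S_0|=2\log n$.

Now alter the experiment by drawing the background from $\mathsf Q_{S_1}$ in place of $\mathsf Q_S$. By (19) and the triangle inequality, this changes the joint law of $S$ and the counts, in total variation, by at most
$$\mathbb P(|S|>k)+\mathbb E|S_0|\cdot O\big(n^{\chi/2-1/4}\sqrt{\log n}\big)=o(1).$$

In the altered experiment, condition on all counts and on the randomness of the rule. This fixes $S_1$ and the output. Given the rare counts, the background is independent of $S_0$. Hence the nodes not marked in $S_1$ remain independent, and each carries a given mark in $S_0$ with probability $(1+o(1))(\log n)/n$.

Suppose that $|S_1|\le k$ and that the output has completeness at least $\kappa(c)+\varepsilon$. For large $n$, at least $\varepsilon n^2/6$ close claims avoid the nodes of $S_1$. Let $Z$ count those claims $i\prec j$ among them for which $(i,+)$ and $(j,-)$ both lie in $S_0$. Claims on disjoint nodes are independent, and only $O(n^3)$ pairs of distinct claims share a node. Conditionally, therefore,
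$$\mathbb EZ\ge\frac\varepsilon7\log^2n,\qquad\operatorname{Var}Z=O(\log^3n).$$
Chebyshev's inequality gives $\mathbb P(Z=0)=O(1/\log n)$. If $Z\ge1$ and $S$ is a pattern, then (14) and (16) show that some claim is false.

Returning to the original experiment, the probability in the theorem is $o(1)$ on average over the random pattern. It is therefore $o(1)$ for some choice of pattern for each $n$. ∎

On these instances, a rule that is sound with probability at least $1-\eta$ reaches completeness $\kappa(c)+\varepsilon$ with probability at most $\eta+o(1)$. Together with Theorems 1 and 2, this solves Problem 1 in the limit under Assumptions 1–3. The answer is the same for every fixed $\eta$.

**Remark 1 (Origin of the constant).** The threshold $r^2\log n/(4gm)$ contains two factors of $1/2$. One arises because a signal contributes at most about $r^2/2$ to $y_i\langle\mathbf y,\mathbf u\rangle$. The other arises because each rare atom uses variance of order $n^{-1/2}$ along the shared direction $\mathbf u$. Only about $\sqrt n$ nodes can have such an atom, so the multiplicity cost is $\log\sqrt n$. The filter enters through $f(\mu)-f(0)$, and the eigengap does not affect the limit.

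## VII. Example: The Circular Random Graph Model

The mixed circular model of [1] has graphon
$$W(x,y)=\gamma\,\frac{x^2+y^2}2+1-\gamma,\qquad0<\gamma\le1.$$
This kernel is positive almost everywhere, so its leading eigenvalue is simple and dominant. The eigenvalue equation gives $\phi(x)=a+bx^2$ with $a,b>0$ and $\mu b=\gamma I/2$, where $I=\int\phi=a+b/3$. Assumption 1 follows.

The middle expression in (13) equals
$$1-\gamma+\frac\gamma2\Big[y^2+x^2+\nu I\phi(y)\,(x'^2-x^2)\Big].$$
It lies in $[0,1]$ whenever $\nu I\phi(1)\le1$. Since $\phi$ has unit norm,
$$I\phi(1)=a^2+\tfrac43ab+\tfrac13b^2<2\big(a^2+\tfrac23ab+\tfrac15b^2\big)=2.$$
Some $\nu>1/2$ therefore qualifies, and Assumption 3 holds for every $c$.

Here $c^*=1/(2b)$. For $t=c^*/c<1$, formula (6) becomes $2\int_{\sqrt t}^1\sqrt{x^2-t}\,dx$. Evaluating the integral gives the following.

**Corollary 1.** *For the mixed circular model, under Assumption 2 and (5), the optimal limiting completeness in the worst case over excitations and graphs converging to $W$ is*
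$$\kappa(c)=\begin{cases}0,&c\le c^*,\\[2pt]\sqrt{1-c^*/c}-\dfrac{c^*}c\,\operatorname{artanh}\sqrt{1-c^*/c},&c>c^*.\end{cases}$$

For $\gamma=1$ we have $\phi(x)\propto1+\sqrt5\,x^2$ and $c^*\approx0.418$. Since a rule may discard signals, no positive completeness can be guaranteed at any smaller sample size either. When $r^2\asymp n$, almost all pairs are ordered correctly once $m\gg n\log n$. Guaranteeing even one percent of them without error takes order $n^{3/2}\log n$ signals.

## VIII. Discussion

For the dense models considered here, we have determined how far the confident ranking method of [1] can be improved under bounded white noise. Node-dependent thresholds reduce the sampling requirement from order $nr^2$ to order $r^2\sqrt n\log n$. Under Assumption 3, no rule improves on the resulting completeness, including its constant.

The lower bound is a worst-case statement. It uses a specially designed excitation, and graphs in which $o(\sqrt n)$ nodes depart from the graphon. It does not apply to a rule that may assume Gaussian signals, which the experiments of [1] use. Our completeness results are also asymptotic, and we have not tuned the lower-order terms of Algorithm 1.

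Several cases remain open. These include sparse graphs, filters with $h(0)=0$, and graphons that violate Assumption 3. In the last case, the constraint that edge probabilities lie in $[0,1]$ may allow a rule to exceed $\kappa(c)$.

## Appendix A: Proof of Lemma 1

Identify an $n\times n$ matrix with a step kernel on $[0,1]^2$. The nonzero eigenvalues of the kernel are those of the matrix divided by $n$. The kernel of $\mathbf W_n$ converges uniformly to $W$, so the kernel of $\mathbf A$ converges to $W$ in operator norm.

By Weyl's inequality, every eigenvalue of $\mathbf A/n$ is within $o(1)$ of the spectrum of $W$. Exactly one tends to $\mu$, and the others eventually have modulus at most some $\mu'<\mu$. The Davis–Kahan theorem then gives (a).

Part (b) follows because $|h(x)|\le h(\mu')<h(\mu)$ for $|x|\le\mu'$, and because $h$ has no zero on the compact spectrum of $W$. Part (c) holds because the entries of $(\mathbf A/n)^p$ lie in $[0,1/n]$ for $p\ge1$. For (d), combine (a) with $\lambda_1(\mathbf A)u_i=\langle\mathbf A\mathbf e_i,\mathbf u\rangle$ and $\|\mathbf A\mathbf e_i\|\le\sqrt n$.

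All error bounds depend on the graph only through $\|\mathbf A-\mathbf W_n\|/n$. ∎

## Appendix B: Proof of Lemma 4

The function $(z-\log(1+z))/z^2=\int_0^1s(1+sz)^{-1}ds$ decreases on $(-1,\infty)$. Comparing $z=\theta\xi$ with $z=-\theta$ gives the inequality of [15]:
$$\exp\big(\theta\xi-\psi(\theta)\xi^2\big)\le1+\theta\xi\qquad\text{for }\xi\ge-1.$$
Let $G_j=\sum_{\ell\le j}(\xi_\ell-\mathbb E\xi_\ell)$. Since $(1+\theta\mathbb E\xi_1)e^{-\theta\mathbb E\xi_1}\le1$, the process
$$Y_j=\exp\Big(\theta G_j-\psi(\theta)\sum_{\ell\le j}\xi_\ell^2\Big)$$
is a nonnegative supermartingale.

Let $T$ be the first $j$ with $G_j\ge1$. Kolmogorov's maximal inequality gives $\mathbb P(T\le m)\le m\operatorname{Var}(\xi_1)$. The increments of $G_j$ are at most $2$, so $Y_T\le e^3$ on $\{T\le m\}$. As $t\ge1$, the event $Y_m\ge e^t$ implies $T\le m$. Optional stopping now gives
$$\mathbb P(Y_m\ge e^t)\le e^{-t}\,\mathbb E\big[Y_m\mathbb 1\{T\le m\}\big]\le e^{-t}\,\mathbb E\big[Y_T\mathbb 1\{T\le m\}\big]\le e^{3-t}\,m\operatorname{Var}(\xi_1).$$
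Applying the same bound to $-\xi_\ell$ completes the proof. ∎

## Appendix C: Proof of Lemma 5

Let $S'=S\cup\{\alpha\}$ with $\alpha=(i,\sigma)$, and let $J$ be the set of nodes marked in $S'$. Put
$$\boldsymbol\Delta=\mathbf M_{S'}-\mathbf M_S=\mathbf F_{S'}-\mathbf F_S-\mathbf e_i\mathbf t_\alpha^\top-\mathbf t_\alpha\mathbf e_i^\top.$$
We claim that this symmetric matrix satisfies
$$\Delta_{jl}=\begin{cases}O(n^{-2}),&j\ne i\text{ and }l\ne i,\\O(n^{-1}),&j\in J\text{ and }l=i,\\O(kn^{-2}),&j\notin J\text{ and }l=i.\end{cases}\tag{21}$$

By linearity, it suffices to treat $f(x)=x^p$ with $p\ge1$. Then $\mathbf t_\alpha=n^{-p}\mathbf A^{p-1}(\mathbf b_\alpha-\mathbf A\mathbf e_i)$. Expand each matrix power as a sum over sequences $j=j_0,j_1,\dots,j_p=l$.

In the first case, $\mathbf A_{S'}$ and $\mathbf A_S$ differ only in row and column $i$. Only sequences with an interior node equal to $i$ contribute, and there are $O(n^{p-2})$ of them.

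In the second case, every entry of $\mathbf F_{S'}-\mathbf F_S$ and of $\mathbf t_\alpha$ is $O(1/n)$.

In the third case, consider a sequence whose interior nodes all lie outside $J$. Its contribution to $(\mathbf A_{S'}^p-\mathbf A_S^p)_{ji}$ is
$$A_{j_0j_1}\cdots A_{j_{p-2}j_{p-1}}\,(\mathbf b_\alpha-\mathbf A\mathbf e_i)_{j_{p-1}}.$$
This cancels the corresponding term of $n^p(\mathbf t_\alpha)_j$. There are $O(kn^{p-2})$ other sequences, which proves (21).

By (21), $\|\boldsymbol\Delta\|_F^2=O(n^{-2}+kn^{-2}+k^2n^{-3})=O(k/n^2)$. The difference of the traces is $\operatorname{tr}\boldsymbol\Delta+2(\mathbf t_\alpha)_i=O(1/n)$. Every absolute row sum of $\boldsymbol\Delta$ is $O(k/n)$. Starting from $\mathbf M_\emptyset=\mathbf 0$ and adding at most $k$ marks gives the bound on the row sums of $\mathbf M_S$. ∎
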